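\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}

\begin{document}

\title{Proportional games with several levels of approval:\\ when the order of a roll call does not matter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley-Shubik index of a $(j,k)$ simple game is a pivot probability for independent uniform votes, averaged over all orders of a roll call. We ask for which power distributions there is a game in which every single order gives that distribution. Equivalently, the average game has to be additive. We show that such a game exists if and only if all shares are multiples of $\frac{1}{j(k-1)}$. The condition is stable, uniformly in $j$ and in the number of players: if a distribution has total variation distance $d$ from these multiples, then every average game misses it on some coalition by at least $d^2/(4900(k-1))$. This bound is sharp up to the constant. For interval simple games every distribution is attained with just two outputs.

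\vskip 3mm
\noindent {\it Math. Subj. Class. (2020)}: Primary 91A12, 91B12; Secondary 60C05.

\noindent {\it JEL Class.}: C71, D70, D71.
\end{abstract}

\section{Introduction}
\label{sec_introduction}

In \cite{ShapleyShubik} the power of a committee member is measured by the probability of being pivotal in a roll call with a uniformly random order. For binary decisions the distribution of the votes then hardly matters, since every exchangeable distribution gives the same index, see \cite{Hu,KurzNapel}. Decisions with $j$ levels of approval in the input and $k$ levels in the output are described by the $(j,k)$ simple games of \cite{FreixasZwicker}. The index was carried over to them in \cite{FreixasSSI}, using independent uniform votes. Kurz, Moyouwou, and Touyem \cite{KMT} attach to each such game a TU game, called its \emph{average game}. They show that the index is the Shapley value of the average game and base an axiomatization on this fact.

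An actual roll call usually follows a fixed order. So let us keep the votes random and ask whether a voting rule can make the \emph{order} irrelevant. This happens precisely if the average game is additive, and we then call the rule \emph{proportional}. For two outputs it means that each coalition is decisive with a probability equal to the sum of its members' shares. A random dictatorship has this property, but here the rule has to be deterministic. An example with two non-null players appears, for a different purpose, in the proof of \cite[Proposition~5.1]{KMT}. Which power distributions belong to proportional games, and which can at least be approximated in this sense?

Theorem~\ref{thm_exact} settles the first question: the shares have to be multiples of $1/(j(k-1))$, and nothing else is required. The games that we construct are sums of \emph{ballot games}. For two outputs, ballot games are essentially the only ones that remain proportional under perfectly correlated uniform votes, see Theorem~\ref{thm_unique}. Our main result, Theorem~\ref{thm_stability}, concerns the second question. If a distribution has total variation distance $d$ from the admissible ones, then the least possible error of an average game, measured on the worst coalition, lies between $d^2/(4900(k-1))$ and $d$. The upper bound is attained, and by Theorem~\ref{thm_sharp} the lower bound is sharp up to its constant. So the divisibility condition does not fade away in large committees. For instance, with two outputs, equal shares for $n$ players are attained exactly with $n$ input levels, while with $3n/2$ levels ($n$ even) the error stays bounded away from zero.

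Two lines of research are close to these questions. The inverse power index problem prescribes a single index vector. For simple games it need not even have approximate solutions, see \cite{AlonEdelman,KurzInverse}, and the sizes of electorates that admit a neutral rule with equal indices were recently determined in \cite{DMT}. We prescribe the influence of all coalitions at once, which fixes the Shapley-Shubik and the Banzhaf index simultaneously. Second, for $k=2$ the average game is the coalitional influence of Ben-Or and Linial \cite{BenOrLinial}. Work on that notion mainly looks for small influential coalitions, see \cite{KKL} and, for arbitrary alphabets, \cite{CG}. The reconstruction of real-valued functions of binary inputs from their coalitional influences is treated in \cite{MarichalMathonet}. We know of no earlier result on additive or nearly additive influences of rules with several input levels. The counting behind ballot games is classical: it is the cycle lemma \cite{DvoretzkyMotzkin} in the form of Tak\'acs \cite{Takacs}.

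Section~\ref{sec_preliminaries} collects the notation. Proportional games are constructed in Section~\ref{sec_exact}, and ballot games are characterized in Section~\ref{sec_unique}. Section~\ref{sec_stability} contains the stability theorem and the proof of its sharpness. Interval simple games are considered in Section~\ref{sec_interval}.

\section{Preliminaries}
\label{sec_preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge 2$ be the set of players, let $j,k\ge2$ be integers, and let $J=\{0,\dots,j-1\}$. Throughout we abbreviate
\[
 \tau=j-1,\qquad m=k-1,\qquad M=j(k-1).
\]
Bold symbols denote constant vectors. By $(y_S,x_{-S})$ we mean the vector that agrees with $y$ on $S\subseteq N$ and with $x$ elsewhere. A vector $w\in\mathbb{R}^n$ is identified with the additive TU game $w(S)=\sum_{i\in S}w_i$.

The set of \emph{power distributions} is $\Delta=\{w\in\mathbb{R}^n_{\ge0}:w(N)=1\}$, and $\Delta_M$ consists of those $w\in\Delta$ for which $Mw$ is integral. For a TU game $c$ we put $\|c\|=\max_{S\subseteq N}|c(S)|$. For $w,g\in\Delta$ this gives the total variation distance $\|w-g\|=\frac12\sum_i|w_i-g_i|$.

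\begin{definition}
A \emph{$(j,k)$ simple game} is a monotone mapping $v\colon J^n\to\{0,\dots,m\}$ with $v(\bzero)=0$ and $v(\btau)=m$. For a probability distribution $\mu$ on $J^n$ and $S\subseteq N$ we set
\[
 \widetilde v^{\,\mu}(S)=\frac1m\,\E_{x\sim\mu}\big[v(\btau_S,x_{-S})-v(\bzero_S,x_{-S})\big].
\]
For the uniform distribution we drop $\mu$ and obtain the \emph{average game} $\widetilde v$ of \cite{KMT}.
\end{definition}

For $1\le h\le m$ the \emph{layer} $v_h$ is the indicator function of $v(x)\ge h$. It is a $(j,2)$ simple game, and $v=\sum_hv_h$. Conversely, any sum $v=\sum_hu_h$ of $m$ many $(j,2)$ simple games is a $(j,k)$ simple game with $\widetilde v=\frac1m\sum_h\widetilde{u_h}$. A player $i$ is \emph{null} if $v$ does not depend on $x_i$. By monotonicity this is equivalent to $\widetilde v(\{i\})=0$. The number $\widetilde v(\{i\})$ is, in a suitable normalization, the absolute Banzhaf index of \cite{FreixasBanzhaf}.

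Suppose that the players announce their votes in an order $\pi$. Let $\pi_{>i}$ be the set of players called after $i$, and let $\pi_{\ge i}=\pi_{>i}\cup\{i\}$. The \emph{$h$-pivot} is the first player after whose vote the value of $v_h$ is settled. The difference $v_h(\btau_S,x_{-S})-v_h(\bzero_S,x_{-S})$ is $1$ if the votes outside $S$ leave this value open, and $0$ otherwise. Hence the probability that $i$ is the $h$-pivot, averaged over $h$, equals
\begin{equation}
\label{eq_pivot}
 \Phi_i^{\pi,\mu}(v)=\widetilde v^{\,\mu}(\pi_{\ge i})-\widetilde v^{\,\mu}(\pi_{>i}).
\end{equation}
Again we drop $\mu$ if it is uniform. The Shapley-Shubik index $\Phi(v)\in\Delta$ is the mean of $\Phi^\pi(v)$ over all $n!$ orders, cf.\ \cite[Theorem~4.1]{KMT}.

\begin{lemma}
\label{lemma_order}
Let $w\in\Delta$. Then $\Phi^{\pi,\mu}(v)=w$ holds for all orders $\pi$ if and only if $\widetilde v^{\,\mu}=w$.
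\end{lemma}
\begin{proof}
If $\widetilde v^{\,\mu}=w$, then (\ref{eq_pivot}) equals $w_i$. Conversely, given $S$, choose an order that calls the members of $S$ last. The sum of (\ref{eq_pivot}) over $i\in S$ telescopes to $\widetilde v^{\,\mu}(S)$.
\end{proof}

\begin{definition}
A $(j,k)$ simple game $v$ is \emph{proportional} if $\widetilde v$ is additive.
\end{definition}

\section{The power distributions of proportional games}
\label{sec_exact}

We start with two outputs.

\begin{definition}
Let $a\in\mathbb{Z}_{\ge0}^n$ with $a(N)=j$. The \emph{ballot game} $b^a\colon J^n\to\{0,1\}$ is defined by
\[
 b^a(x)=1\quad\Longleftrightarrow\quad a\big(\{i\in N: x_i\le t\}\big)\le t\ \text{ for all } 0\le t\le j-2 .
\]
\end{definition}

Clearly $b^a$ is a $(j,2)$ simple game. It can be read as a threshold model in the sense of Granovetter \cite{Granovetter}. A player voting $\tau$ supports the proposal unconditionally, and a player voting $l<\tau$ joins as soon as the supporters have weight at least $j-l$. The proposal passes if the support grows to the full weight $j$.

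\begin{example}
Let $n=j=3$ and $a=(1,1,1)$, and read the levels $0,1,2$ as no, abstention, and yes. Then $b^a$ accepts if nobody votes no and at most one player abstains. The first vote leaves the outcome open in $2$ of $3$ cases, and the first two votes do so in $3$ of $9$ cases. Thus each position of the roll call is pivotal with probability $\frac13$.
\end{example}

The next lemma and its proof are taken from \cite{Takacs}.

\begin{lemma}[Cycle lemma]
\label{lemma_cycle}
Let $(c_l)_{l\ge0}$ be a $j$-periodic sequence of non-negative integers with $A=c_0+\dots+c_{j-1}<j$. Exactly $j-A$ of the indices $r\in J$ satisfy $c_r+\dots+c_{r+t}\le t$ for all $0\le t\le j-1$.
\end{lemma}
\begin{proof}
Put $s(u)=\sum_{l<u}(1-c_l)$, so that $s(u+1)\le s(u)+1$ and $s(u+j)=s(u)+j-A$. The condition on $r$ is equivalent to $s(u)>s(r)$ for all $u>r$. Let $s^*(r)=\min_{u\ge r}s(u)$. Then $s^*(r+1)-s^*(r)$ is $1$ if the condition holds and $0$ otherwise. Summing over $r\in J$ gives $s^*(j)-s^*(0)=j-A$.
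\end{proof}

\begin{proposition}
\label{prop_ballot}
If $\mu$ is invariant under the shift $x\mapsto x+\bone \pmod j$, then $\widetilde{b^a}^{\,\mu}=a/j$. In particular, $b^a$ is proportional.
\end{proposition}
\begin{proof}
Let $S\subseteq N$ and $T=N\setminus S$. If $a(S)=0$, then all players of $S$ are null and $\widetilde{b^a}^{\,\mu}(S)=0$. So assume $a(S)>0$. The condition for $t=0$ gives $b^a(\bzero_S,x_{-S})=0$ for all $x$.

Fix $x$ and let $c_l=a(\{i\in T:x_i\equiv l \pmod j\})$. We have $b^a(\btau_S,x_{-S})=1$ iff $c_0+\dots+c_t\le t$ for all $t\le j-2$. For $t=j-1$ this inequality holds anyway, since $a(T)\le j-1$. Replacing $x$ by $x-r\bone \pmod j$ replaces $c_l$ by $c_{l+r}$. By Lemma~\ref{lemma_cycle}, exactly $j-a(T)=a(S)$ values of $r\in J$ lead to acceptance. Taking expectations proves the claim.
\end{proof}

For $n=j$, $a=\bone$, and $S\ne\emptyset$, the vectors $(j-x_i)_{i\in T}$ counted in this proof are the parking functions of $|T|$ cars on $j-1$ places. Their number $(j-|T|)\,j^{|T|-1}$ is due to Konheim and Weiss \cite{KonheimWeiss}.

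\begin{theorem}
\label{thm_exact}
A power distribution $w\in\Delta$ is the average game of a $(j,k)$ simple game if and only if $w\in\Delta_M$, where $M=j(k-1)$.
\end{theorem}
\begin{proof}
\underline{\emph{Necessity}}: If $\widetilde v=w$, then for each $i\in N$ we have
\begin{equation}
\label{eq_first_voter}
 1-w_i=\widetilde v(N\setminus\{i\})=\frac1M\sum_{l\in J}\big[v(l,\btau_{-i})-v(l,\bzero_{-i})\big]\in\frac1M\mathbb{Z},
\end{equation}
where $l$ denotes the vote of player $i$.

\underline{\emph{Sufficiency}}: The entries of $Mw$ are non-negative integers with sum $jm$. Hence $Mw=a^1+\dots+a^m$ for suitable $a^h\in\mathbb{Z}^n_{\ge0}$ with $a^h(N)=j$. By Proposition~\ref{prop_ballot}, the game $v=\sum_hb^{a^h}$ satisfies $\widetilde v=\frac1m\sum_ha^h/j=w$.
\end{proof}

Thus a proportional game can have up to $j(k-1)$ non-null players, but no more. For simple games this number is two. Moreover, every $w\in\Delta_M$ is at the same time the Shapley-Shubik index and the absolute Banzhaf index of one $(j,k)$ simple game.

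\section{A characterization of ballot games}
\label{sec_unique}

In this section we assume $k=2$. The \emph{dual} of $v$ is the game $v^*(x)=1-v(\btau-x)$. Let $\nu$ be the uniform distribution on the $j$ constant profiles, so that under $\nu$ all players cast the same random vote. Both $\nu$ and the uniform distribution are invariant under $x\mapsto\btau-x$. Hence $\widetilde v$ and $\widetilde v^{\,\nu}$ do not change if $v$ is replaced by $v^*$.

Ballot games favor rejection strongly. Up to duality, this cannot be avoided.

\begin{proposition}
\label{prop_veto}
Let $v$ be a proportional $(j,2)$ simple game without null players and let $\widetilde v=w$. After possibly replacing $v$ by $v^*$, we have $v(x)=0$ whenever some player votes $0$. In that case a uniformly random profile is accepted with probability at most $\min_iw_i$.
\end{proposition}
\begin{proof}
Let $\alpha_i$ count the $l\in J$ with $v(l,\btau_{-i})=0$, and let $\beta_i$ count those with $v(l,\bzero_{-i})=1$. Equation~(\ref{eq_first_voter}) gives $\alpha_i+\beta_i=jw_i>0$. Dualizing interchanges $\alpha_i$ and $\beta_i$, so we may assume $\alpha_1>0$, i.e., $v(0,\btau_{-1})=0$. For $i\ne1$ we get $v(\tau,\bzero_{-i})\le v(0,\btau_{-1})=0$. Hence $\beta_i=0$ and $\alpha_i>0$. So $v(0,\btau_{-i})=0$ holds for all $i\in N$, and the first claim follows by monotonicity. Finally, $\E\,v(x)\le\E\,v(\tau,x_{-i})=\widetilde v(\{i\})=w_i$.
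\end{proof}

\begin{theorem}
\label{thm_unique}
Let $v$ be a $(j,2)$ simple game without null players. Then $\widetilde v$ and $\widetilde v^{\,\nu}$ are both additive if and only if $v$ or $v^*$ agrees with a ballot game $b^a$, where all $a_i\ge1$, at every profile in which some player votes $\tau$. If moreover $\min_ia_i=1$, then $v$ or $v^*$ equals $b^a$.
\end{theorem}
\begin{proof}
\underline{\emph{Necessity}}: By Theorem~\ref{thm_exact} we have $\widetilde v=a/j$ with positive integers $a_i$. A single vote is uniformly distributed under $\nu$, so $\widetilde v^{\,\nu}$ and $\widetilde v$ agree on all coalitions $N\setminus\{i\}$. Hence also $\widetilde v^{\,\nu}=a/j$. By Proposition~\ref{prop_veto} we may assume that $v(x)=0$ whenever some $x_i=0$.

Let $\emptyset\ne T\ne N$ and $S=N\setminus T$. Since $\widetilde v^{\,\nu}(S)=1-a(T)/j$, exactly $a(T)$ levels $t$ satisfy $v(\btau_S,\mathbf{t}_T)=0$. By monotonicity these are the levels $t<a(T)$.

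Now let $x$ contain a vote $\tau$ and suppose $b^a(x)=0$. Then there is some $t\le j-2$ such that $T=\{i:x_i\le t\}$ satisfies $a(T)>t$. We have $\emptyset\ne T\ne N$, so $v(x)\le v(\btau_{N\setminus T},\mathbf{t}_T)=0$. This shows $v(\tau,x_{-i})\le b^a(\tau,x_{-i})$ for all $i$ and all $x_{-i}$. For uniform $x_{-i}$ both sides have expectation $a_i/j$. Therefore they are equal everywhere.

\underline{\emph{Sufficiency}}: We may assume that $v$ itself agrees with $b^a$ at the stated profiles. For $i\in S$ we have $v(\btau_S,x_{-S})=b^a(\btau_S,x_{-S})$ and $v(\bzero_S,x_{-S})\le v(0,\btau_{-i})=0$. Proposition~\ref{prop_ballot} now gives $\widetilde v=\widetilde v^{\,\nu}=a/j$.

For the last statement let $a_i=1$ and let $x$ contain no vote $\tau$. The profile $(\tau,x_{-i})$ violates the ballot condition for $t=j-2$. So $v$ and $b^a$ vanish there, and hence also at $x$.
\end{proof}

\section{Nearly proportional games}
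\label{sec_stability}

For $w\in\Delta$ we set
\[
 d_M(w)=\min_{g\in\Delta_M}\|w-g\|\qquad\text{and}\qquad \varepsilon_{j,k}(w)=\min_v\|\widetilde v-w\|,
\]
where $v$ ranges over all $(j,k)$ simple games on $N$. Equation~(\ref{eq_first_voter}) only shows that $\varepsilon_{j,k}(w)$ is at least the largest rounding error of a single share. That error is below $1/M$, while $d_M(w)$ can be close to $1$ if there are many players. We show that the individual rounding errors do accumulate.

\begin{theorem}
\label{thm_stability}
For all $n,j,k\ge2$ and all $w\in\Delta$ we have
\[
 \frac{d_M(w)^2}{4900\,(k-1)}\ \le\ \varepsilon_{j,k}(w)\ \le\ d_M(w).
\]
\end{theorem}

The idea is to stop the roll call after a small random set of players has voted. If the probability of a decision is nearly additive, then almost every further vote either settles the outcome or has almost no effect. Counting the votes of the first kind produces the required integers. The first lemma allows us to choose a suitable random set. It is a finite-dimensional case of Ekeland's variational principle \cite{Ekeland}.

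\begin{lemma}
\label{lemma_flat}
Let $\delta,\varepsilon>0$, and let $F$ be a polynomial with $|F|\le\varepsilon$ on $[\delta,3\delta]^n$. Then some $p\in[\delta,3\delta]^n$ satisfies $\sum_i|\partial_iF(p)|\le2\varepsilon/\delta$.
\end{lemma}
\begin{proof}
Let $Q(p)=F(p)+\frac{2\varepsilon}{\delta}\max_i|p_i-2\delta|$. On the boundary of the cube we have $Q\ge\varepsilon$, while $Q\le\varepsilon$ at its center. So the minimum of $Q$ is attained at an interior point $p$. Let $\xi_i$ be the sign of $\partial_iF(p)$. For $t\downarrow0$ we obtain
\[
 0\le Q(p-t\xi)-Q(p)\le -t\sum_i|\partial_iF(p)|+\frac{2\varepsilon}{\delta}\,t+o(t).\qedhere
\]
\end{proof}

For a $(j,k)$ simple game $v$ we use the multilinear extension \cite{Owen}
\[
 H_v(p)=\sum_{T\subseteq N}\big(1-\widetilde v(N\setminus T)\big)\prod_{i\in T}p_i\prod_{i\notin T}(1-p_i).
\]
The second lemma exploits near equality in the Efron-Stein inequality \cite{EfronStein}, in the spirit of \cite{FKN}.

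\begin{lemma}
\label{lemma_rounding}
Let $u$ be a $(j,2)$ simple game, $H=H_u$, and $p\in(0,1)^n$. There exists $z\in\mathbb{Z}^n_{\ge0}$ with
\[
 \sum_ip_i\Big|\partial_iH(p)-\frac{z_i}{j}\Big|\ \le\ 4\Big(\sum_ip_i\,\partial_iH(p)-H(p)+H(p)^2\Big).
\]
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_n$ be independent. The variable $y_i$ takes each value $l\in J$ with probability $p_i/j$, and with probability $1-p_i$ it takes the value $*$, meaning that $i$ has not voted yet. Put $f(y)=1$ if the announced votes settle the outcome of $u$, and $f(y)=0$ otherwise. Then $\E f=H(p)$ and $\Var f=H(p)-H(p)^2$.

A further vote cannot reopen a settled outcome, so $f(l,y_{-i})-f(*,y_{-i})\in\{0,1\}$. Denote the expectation of this difference by $q_{il}\in[0,1]$. It does not depend on $p_i$, and
\[
 H(p)=\E f(*,y_{-i})+\frac{p_i}{j}\sum_{l\in J}q_{il},\qquad\text{so that}\qquad \partial_iH(p)=\frac1j\sum_{l\in J}q_{il}.
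\]
We abbreviate $I=\sum_ip_i\,\partial_iH(p)=\sum_{i,l}\frac{p_i}{j}q_{il}$.

Let $f=\sum_{A\subseteq N}f_A$ be the orthogonal decomposition of \cite{EfronStein}, and let $\Var_i$ denote the variance with respect to $y_i$ alone. This decomposition satisfies
\[
 \Var f=\sum_{A\ne\emptyset}\E f_A^2,\qquad \sum_i\E\Var_if=\sum_A|A|\,\E f_A^2,\qquad \Var\E[f\mid y_i]=\E f_{\{i\}}^2 .
\]
Comparing coefficients gives
\begin{equation}
\label{eq_efron_stein}
 2\Var f\le\sum_i\E\Var_if+\sum_i\Var\E[f\mid y_i].
\end{equation}
A variance is at most the mean squared deviation from any constant. Taking the value at $y_i=*$ as the constant, we get
\[
 \E\Var_if\le\E\big(f(y)-f(*,y_{-i})\big)^2=\frac{p_i}{j}\sum_lq_{il},\qquad \Var\E[f\mid y_i]\le\frac{p_i}{j}\sum_lq_{il}^2 .
\]
So (\ref{eq_efron_stein}) yields $2\Var f\le2I-\sum_{i,l}\frac{p_i}{j}q_{il}(1-q_{il})$.

Let $z_i$ be the number of $l\in J$ with $q_{il}\ge\frac12$. Since $\min\{q,1-q\}\le2q(1-q)$ on $[0,1]$, we conclude
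\[
 \sum_ip_i\Big|\partial_iH(p)-\frac{z_i}{j}\Big|\le2\sum_{i,l}\frac{p_i}{j}q_{il}(1-q_{il})\le4(I-\Var f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_stability}]
The upper bound follows from Theorem~\ref{thm_exact}. For the lower bound let $v$ be a $(j,k)$ simple game and $\varepsilon=\|\widetilde v-w\|$. We have to show $d_M(w)\le70\sqrt{m\varepsilon}$. By Theorem~\ref{thm_exact} and $d_M(w)\le1$ we may assume $0<\sqrt{m\varepsilon}<\frac1{70}$. Put $\delta=\sqrt{\varepsilon/m}$. Then $3\delta<1$ and $\varepsilon=\delta\sqrt{m\varepsilon}<\delta/70$.

Let $H=H_v$ and $H_h=H_{v_h}$, so that $H=\frac1m\sum_hH_h$. Set $F(p)=H(p)-\sum_iw_ip_i$. For every $T$ we have $|1-\widetilde v(N\setminus T)-w(T)|\le\varepsilon$, and hence $|F|\le\varepsilon$ on $[0,1]^n$. Lemma~\ref{lemma_flat} provides a point $p\in[\delta,3\delta]^n$ with
\begin{equation}
\label{eq_gradient}
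 \sum_i|\partial_iH(p)-w_i|\le\frac{2\varepsilon}{\delta}.
\end{equation}
At this point
\[
 \sum_ip_i\,\partial_iH(p)-H(p)=\sum_ip_i\,\partial_iF(p)-F(p)\le3\delta\cdot\frac{2\varepsilon}{\delta}+\varepsilon=7\varepsilon .
\]
Since all $H_h(p)$ are non-negative and $H(p)\le3\delta+\varepsilon$, we also have
\[
 \frac1m\sum_hH_h(p)^2\le mH(p)^2\le m\Big(3+\frac1{70}\Big)^2\delta^2\le10\varepsilon .
\]
Apply Lemma~\ref{lemma_rounding} to each layer $v_h$ and let $z\in\mathbb{Z}_{\ge0}^n$ be the sum of the $m$ resulting vectors. Averaging the $m$ inequalities and using $p_i\ge\delta$ gives
\[
 \delta\sum_i\Big|\partial_iH(p)-\frac{z_i}{M}\Big|\le4(7\varepsilon+10\varepsilon)=68\varepsilon .
\]
Together with (\ref{eq_gradient}) this shows
\[
 D:=\sum_i\Big|w_i-\frac{z_i}{M}\Big|\le\frac{70\varepsilon}{\delta}=70\sqrt{m\varepsilon}.
\]
Finally, $|z(N)-M|\le MD$. By adding or removing $|z(N)-M|$ units we turn $z$ into a vector $Mg$ with $g\in\Delta_M$ and $\sum_i|g_i-z_i/M|\le D$. Thus $\|w-g\|\le\frac12(D+D)=D$.
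\end{proof}

We record what this means for the roll call and for equal shares.

\begin{corollary}
\label{cor_stability}
\begin{itemize}
\item[(a)] For every $(j,k)$ simple game $v$ there is an order $\pi$ with
\[
 \|\Phi^\pi(v)-\Phi(v)\|\ge\frac{d_M(\Phi(v))^2}{4900\,(k-1)}.
\]
\item[(b)] Let $r$ be the remainder of $M$ modulo $n$. Then $d_M(\bone/n)=\frac{r(n-r)}{nM}$. For fixed $k$ and any sequence of pairs $(n,j)$, we have $\varepsilon_{j,k}(\bone/n)\to0$ if and only if this fraction tends to $0$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Choose $S$ attaining $\|\widetilde v-\Phi(v)\|$ and let $\pi$ call $S$ last. Then $\sum_{i\in S}\Phi_i^\pi(v)=\widetilde v(S)$, and Theorem~\ref{thm_stability} applies with $w=\Phi(v)$.

(b) Write $M=qn+r$. By convexity, a closest point of $\Delta_M$ has $r$ entries $(q+1)/M$ and $n-r$ entries $q/M$. Its distance from $\bone/n$ is $r\big(\frac{q+1}{M}-\frac1n\big)=\frac{r(n-r)}{nM}$. Now use Theorem~\ref{thm_stability}.
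\end{proof}

For $k=2$ and $j=3n/2$ the fraction in (b) equals $\frac16$, which gives the example from the introduction.

It remains to discuss sharpness. For $n=2$ the worth $\widetilde v(\{1\})=\widetilde v(N\setminus\{2\})$ is always a multiple of $1/M$, so $\varepsilon_{j,k}(w)=d_M(w)$ and the upper bound is attained. In large committees, however, one can do much better than rounding the shares.

\begin{theorem}
\label{thm_sharp}
For every $k\ge2$ and every rational $d\in(0,1)$ there are infinitely many pairs $(n,j)$ such that $w=\bone/n$ satisfies
\[
 d_M(w)=d\qquad\text{and}\qquad\varepsilon_{j,k}(w)<\frac{d^2}{k-1}.
\]
\end{theorem}
\begin{proof}
Put $\rho=1/(1-d)$ and let $n\to\infty$ through the values for which $j=n/(\rho m)$ is an integer. Then $M=(1-d)n<n$, and Corollary~\ref{cor_stability}(b) gives $d_M(w)=d$. We construct $v$ as a sum of $m$ games in which a proposal can be blocked by two adjacent players of a sparse graph.

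\emph{Step 1: the target probabilities.} For $1\le h\le m$ and $s\in[0,m]$ let $\sigma_h(s)=\min\{1,\max\{0,h-s\}\}$, so that $\sum_h\sigma_h(s)=m-s$. Let $\rho_1=\rho$ and $\rho_h=0$ for $h\ge2$, and set $g_h(s)=\min\{\sigma_h(s),e^{-\rho_hs}\}$. Then $g_h=\sigma_h$ for $h\ge2$, and
\begin{equation}
\label{eq_kappa}
 0\le\sigma_1-g_1\le\kappa:=\max_{s\ge0}\big(1-s-e^{-\rho s}\big)=d+(1-d)\ln(1-d)<d^2 .
\end{equation}
Here the maximum is attained at $s=(\ln\rho)/\rho$, and the last step uses $\ln(1-d)<-d$.

Write $g_h(s)=\exp(-\rho_hs-\varphi_h(s)s^2)$, where $\varphi_h(0)=0$ and $\varphi_h(s)=\infty$ for $s\ge h$. Each $\varphi_h$ is non-negative and non-decreasing. For $h=1$ this follows from $\rho>1$ and
\[
 \varphi_1(s)=\max\Big\{0,\ \frac{1-\rho}{s}+\sum_{r\ge2}\frac{s^{r-2}}{r}\Big\}\qquad(0<s<1).
\]
For $h\ge2$ the function $\varphi_h$ vanishes on $[0,h-1]$. On $(h-1,h)$ it equals $-\ln(h-s)/s^2$, whose logarithmic derivative is
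\[
 \frac{1}{-(h-s)\ln(h-s)}-\frac2s\ \ge\ e-2>0.
\]

For $B>0$ let $\psi_h=\min\{\varphi_h,B\}$ and
\[
 G_h(s)=\exp\big(-\rho_hs-\psi_h(s)s^2\big)=\max\big\{g_h(s),\,e^{-\rho_hs-Bs^2}\big\}.
\]
These functions are continuous and decrease pointwise to the continuous function $g_h$ as $B\to\infty$. By Dini's theorem the convergence is uniform. Fix $\eta>0$ with $\kappa/m+3\eta<d^2/m$, and fix $B$ such that $|G_h-g_h|\le\eta$ for all $h$. In the sequel all error terms are uniform in $h$, in $s$, and in the subsets of $N$.

\emph{Step 2: the game.} For large $n$ there is a graph $\Gamma$ on $N$ with maximum degree at most $2n^{1/4}$ in which every $R\subseteq N$ spans
\[
 e(R)=\tfrac12n^{-3/4}|R|^2+O(n^{6/5})
\]
edges. Indeed, choose the edges independently with probability $n^{-3/4}$. By the Chernoff bounds, a given $e(R)$ deviates from its mean by more than $n^{6/5}$ with probability at most $2\exp(-n^{23/20}/3)$, and a given degree is too large with probability at most $\exp(-n^{1/4}/3)$. A union bound over all sets and vertices applies.

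For $x\in J^n$ let $R(x)=\{i:x_i<\tau\}$ and $s(x)=m|R(x)|/n$. Define
\[
 L_h(s)=\Big\lfloor(j-1)\,m\sqrt{2\psi_h(s)}\;n^{-5/8}\Big\rfloor=O(n^{3/8}),
\]
and call player $i$ \emph{$h$-low} in $x$ if $x_i<L_h(s(x))$. Put $u_h(x)=0$ if two adjacent players are $h$-low, or if $h=1$ and some player votes $0$. Put $u_h(x)=1$ otherwise. Raising votes cannot increase $s(x)$, and $L_h$ is non-decreasing, so $u_h$ is monotone. For large $n$ we have $u_h(\btau)=1$, and $u_h(\bzero)=0$ because $\psi_h(m)=B>0$. Hence $v=\sum_hu_h$ is a $(j,k)$ simple game.

\emph{Step 3: its average game.} Fix $R\subseteq N$ and $s=m|R|/n$. Let the votes in $R$ be independent and uniform on $\{0,\dots,j-2\}$, and let all other votes be $\tau$. We claim
\begin{equation}
\label{eq_survival}
 \Pr\big(u_h(x)=1\big)=G_h(s)+o(1).
\end{equation}
For $h=1$ we first condition on the event that nobody votes $0$. Since $|R|/j=\rho s$, it has probability $(1-\frac1{j-1})^{|R|}=e^{-\rho s}+o(1)$. In all cases the members of $R$, and only these, can then be $h$-low. They are so independently, with probability $q=L_h(s)/(j-1)$ for $h\ge2$ and $q=\max\{L_1(s)-1,0\}/(j-2)$ for $h=1$. Thus $q=m\sqrt{2\psi_h(s)}\,n^{-5/8}+O(1/n)$ and
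\[
 e(R)\,q^2=\psi_h(s)s^2+o(1).
\]
Let $\Lambda\le4n^{3/2}$ be the number of ordered pairs of distinct edges of $\Gamma$ with a common vertex. By Janson's inequality \cite[Theorem~8.1.1]{AlonSpencer}, the probability that no two adjacent players are $h$-low lies between $(1-q^2)^{e(R)}$ and $\exp(-e(R)q^2+\Lambda q^3)$. Since $\Lambda q^3=O(n^{-3/8})$, both bounds equal $\exp(-\psi_h(s)s^2)+o(1)$. This proves (\ref{eq_survival}).

Now let $x$ be uniform on $J^n$ and put $U(S)=\frac1m\E\,v(\btau_S,x_{-S})$. Conditioned on $R(\btau_S,x_{-S})=R$, the profile $(\btau_S,x_{-S})$ has the distribution used in (\ref{eq_survival}). The set $R$ arises from $N\setminus S$ by deleting on average at most $n/j=\rho m$ players. As the $G_h$ are uniformly continuous, we obtain
\[
 U(S)=\frac1m\sum_hG_h\Big(m-\frac{m|S|}{n}\Big)+o(1).
\]
With (\ref{eq_kappa}) and $\sum_h\sigma_h(s)=m-s$ this gives $|U(S)-w(S)|\le\kappa/m+\eta+o(1)$. Moreover, $g_h(m)=0$ implies
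\[
 0\le\frac1m\E\,v(\bzero_S,x_{-S})\le U(\emptyset)\le\eta+o(1).
\]
Therefore $\|\widetilde v-w\|\le\kappa/m+2\eta+o(1)$, which is less than $d^2/m$ for large $n$.
\end{proof}

\section{Proportional interval simple games}
\label{sec_interval}

An \emph{interval simple game} is a monotone mapping $v\colon[0,1]^n\to[0,1]$ with $v(\bzero)=0$ and $v(\bone)=1$. Its average game, see \cite{KMT}, is
\[
 \widehat v(S)=\int_{[0,1]^n}\big[v(\bone_S,x_{-S})-v(\bzero_S,x_{-S})\big]\,\mathrm{d}x .
\]
The weighted mean $v(x)=\sum_iw_ix_i$ has average game $w$, cf.\ \cite[Theorem~6.3]{KurzInterval}. Theorem~\ref{thm_exact} suggests that two outputs should be enough, and this is true even for a larger class of TU games. Recall that $c$ is \emph{concave} if $c(A\cup\{i\})-c(A)$ is non-increasing in $A\subseteq N\setminus\{i\}$ for every $i$. The proof below is a multiplicative version of Sprumont's construction of population monotonic allocation schemes \cite{Sprumont}.

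\begin{theorem}
\label{thm_interval}
Every monotone concave TU game $c$ with $c(\emptyset)=0$ and $c(N)=1$ is the average game of a $\{0,1\}$-valued interval simple game. In particular, this holds for every $w\in\Delta$.
\end{theorem}
\begin{proof}
For $i\notin A$ let $r_i(A)=c(A)/c(A\cup\{i\})$, with the convention $0/0=0$. If the denominator is positive, then
\[
 r_i(A)=1-\frac{c(A\cup\{i\})-c(A)}{c(A\cup\{i\})}.
\]
So monotonicity and concavity show that $r_i(A)\in[0,1]$ is non-decreasing in $A$. For $i\in T\subseteq N$ put $q_{i,T}=r_i(N\setminus\{l\in T:l\le i\})$. Then $q_{i,T}$ is non-increasing in $T$, and
\[
 \prod_{i\in T}q_{i,T}=c(N\setminus T).
\]
Indeed, the product telescopes unless some denominator vanishes, in which case both sides are zero.

Let $T(x)=\{i:x_i<1\}$. Define $v(x)=1$ if $T(x)\ne N$ and $x_i\ge1-q_{i,T(x)}$ for all $i\in T(x)$, and $v(x)=0$ otherwise. Clearly $v(\bzero)=0$ and $v(\bone)=1$. If $x\le y$ and $v(x)=1$, then $T(y)\subseteq T(x)$ and $y_i\ge1-q_{i,T(x)}\ge1-q_{i,T(y)}$ for all $i\in T(y)$. Hence $v$ is monotone.

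For $S\ne\emptyset$ and $x\in[0,1)^n$ we have $T(\bzero_S,x_{-S})=N$ and $T(\bone_S,x_{-S})=N\setminus S$. Thus $\widehat v(S)=\prod_{i\notin S}q_{i,N\setminus S}=c(S)$.
\end{proof}

We remark that monotonicity of $c$ alone does not suffice. Let $v$ be $\{0,1\}$-valued. If the votes outside $S$ leave the outcome open, then so does each of them separately. By independence,
\[
 \widehat v(S)\le\prod_{i\notin S}\widehat v(N\setminus\{i\}).
\]
For $n\ge3$ this excludes, for example, the monotone game with $c(S)=\frac12$ for all $\emptyset\ne S\ne N$.

\end{document}
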